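\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hol}{\mathfrak{hol}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Which singularities of vector fields on Riemannian manifolds admit a globally regular Newton method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near a regular singularity of a locally Lipschitz continuous vector field, the elements of the Clarke generalized covariant derivative have uniformly bounded inverses. We ask whether the field can be changed away from the singularity so that this bound holds on the whole of a complete Riemannian manifold $M$. This forces $M$ to be diffeomorphic to $\R^n$. If $n=2$, we prove that a singularity of index $\sigma=\pm1$ extends in this way if and only if the Gaussian curvature satisfies $\int_C(\sigma K)^+<2\pi+\int_M(\sigma K)^-$ for every compact set $C$. In particular, no saddle extends on the hyperbolic plane. If $n\geq3$, every regular singularity extends, provided that the metric is real analytic or that its sectional curvature does not vanish outside a compact set. On the other hand, for each $n\geq 3$ there is a smooth complete metric on $\R^n$ for which none extends. Whenever a semismooth singularity extends, the extension can be chosen so that the undamped Newton method converges from every starting point.
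\end{abstract}

\section{Introduction}\label{sec:int}
The Newton method for vector fields on a Riemannian manifold has a well-developed local theory. De Oliveira and Ferreira \cite{OF} extended it to locally Lipschitz continuous vector fields $X$, following the Euclidean work of Qi and Sun \cite{QiSun}. Their iteration inverts an element $V$ of the Clarke generalized covariant derivative $\partial X(p)$. All their convergence theorems rest on a bound $\|V^{-1}\|\leq\lambda$ throughout a ball, which is the first inequality of their condition {\bf A1}. They show that such a bound holds on a small ball around any regular point.

The aim of this paper is to decide whether the ball can be the whole manifold. We call $X$ uniformly regular if the bound holds everywhere, and we ask: \emph{which regular singularities are singularities of uniformly regular vector fields?} In Euclidean space every invertible linear mapping is uniformly regular, and the question does not arise. On a curved manifold there are no linear vector fields. Nor can one transplant them by a chart, because $\nabla X$ then contains a connection term proportional to $X$, and a uniformly regular field is necessarily unbounded.

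We answer the question completely for smooth surfaces and for real analytic manifolds of any dimension. The manifold must be diffeomorphic to $\R^n$, and only the index $\pm1$ of the singularity matters. On surfaces there is exactly one further obstruction, an inequality for the total curvature with sharp constant $2\pi$ (Theorem~\ref{th:surf}). In dimension at least three there is no further obstruction for analytic metrics, nor for smooth metrics whose sectional curvature is nonzero outside a compact set (Theorem~\ref{th:high}). For instance, singularities of index $-1$ do not extend on $\mathbb{H}^2$, but they do on $\mathbb{H}^4$ and on $\mathbb{H}^2\times\mathbb{H}^2$. Some hypothesis on the metric is needed, since a cylindrical end excludes all uniformly regular fields when $n\geq3$ (Proposition~\ref{pr:cyl}).

Earlier global results take the vector field as given. The line search versions of the method in \cite{BFFY,OO} assume regularity at an accumulation point, and \cite{DPM} gives a lower bound for the distance from a singularity to the set where $\nabla X$ is singular. In Euclidean space, uniform regularity is the hypothesis of Hadamard's global inversion theorem, proved for Lipschitz mappings by Pourciau \cite{Pourciau}. Our topological restriction is a counterpart of that theorem, and we regard it as a preliminary. For smooth $X$ it is also closely related to the work of Boumal, Criscitiello and Rebjock \cite{BCR}, because $\|X\|^2$ is then a Polyak--{\L}ojasiewicz function. Negative curvature is known to force strongly convex functions to be badly conditioned on large balls \cite{CB,HM}. Our obstructions are of another kind, since we impose no upper bound on $\partial X$. Finally, regularity of a smooth field implies that $X/\|X\|$ is transverse to the horizontal distribution of the unit tangent bundle. The $h$-principles in \cite{Bhowmick,dPS} produce maps transverse to bracket-generating distributions, but these maps need not be sections, and they do not provide a proper function to serve as $\|X\|$. We are not aware of earlier work on the existence question itself.

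Section~\ref{sec:not} fixes the notation. Section~\ref{sec:ur} contains the basic properties of uniformly regular fields. In Section~\ref{sec:nm}, we reduce the extension problem to the construction of one smooth field, and we obtain global convergence of the Newton method. The main theorems are proved in Section~\ref{sec:ex}. Examples are given in Section~\ref{sec:exam} and final comments in Section~\ref{sec:con}.

\section{Notation and Auxiliary Results}\label{sec:not}
In this section, we collect the definitions and calculus rules that will be needed. Throughout, $M$ is a connected, complete, smooth Riemannian manifold of dimension $n\geq2$, with distance $d$, open balls $B_r(p)$ and Levi-Civita connection $\nabla$. Parallel transport along the minimal geodesic between nearby points is denoted by $P_{pq}$. A \emph{singularity} of a vector field is a point where it vanishes.

Let $X$ be a locally Lipschitz continuous vector field. As in \cite{OF}, $\partial X(p)$ is the convex hull of all limits of $P_{p_kp}\nabla X(p_k)P_{pp_k}$, where $p_k\to p$ and $X$ is differentiable at $p_k$. This set is nonempty and compact, and it depends upper semicontinuously on $p$, see \cite[Section~3]{OF}. In a chart and an orthonormal frame, $X$ becomes a mapping $f$ into $\R^n$, and $\nabla_vX=df(v)+A(v)f$ with $A(v)$ skew-symmetric. Thus $\partial X=\partial f+A(\cdot)f$, where $\partial f$ is the generalized Jacobian of \cite{Clarke}. Two rules follow. If $\chi$ is a smooth function and $Y$ is a smooth field, then
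\begin{equation}\label{eq:leib}
\partial(\chi X+Y)=\chi\,\partial X+X\,d\chi+\nabla Y .
\end{equation}
If $h:[0,\infty)\to(0,\infty)$ is smooth, nondecreasing and constant near $0$, then
\begin{equation}\label{eq:resc}
\partial\big(h(\|X\|)X\big)(p)=S_p\,\partial X(p),\qquad S_p:=h(t)I+th'(t)\Pi_p,\qquad t:=\|X(p)\|,
\end{equation}
where $\Pi_p$ is the orthogonal projection onto $\R X(p)$. Note that $\|S_p^{-1}\|\leq1/h(t)$.

The field $X$ is \emph{regular} at $p$ if every $V\in\partial X(p)$ is non-singular. By convexity, all these $V$ have determinants of the same sign $\sigma\in\{1,-1\}$, which we call the \emph{index} of $X$ at $p$. By upper semicontinuity, the index is locally constant and $\max\{\|V^{-1}\|:V\in\partial X(p)\}$ is locally bounded on the set of regular points.

\begin{definition}
A locally Lipschitz continuous vector field $X$ on $M$ is \emph{$\lambda$-regular} if it is regular on $M$ and $\|V^{-1}\|\leq\lambda$ for all $p\in M$ and $V\in\partial X(p)$. It is \emph{uniformly regular} if it is $\lambda$-regular for some $\lambda>0$.
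\end{definition}

The only consequence of semismoothness at a singularity $p_*$ that we use is the estimate
\begin{equation}\label{eq:ss}
\sup_{V\in\partial X(p)}\big\|X(p)+V\exp_p^{-1}p_*\big\|=o\big(d(p,p_*)\big),\qquad p\to p_* .
\end{equation}
It is part of the definition in \cite{OF}, and it holds for smooth fields.

\section{Uniformly Regular Vector Fields}\label{sec:ur}
In this section, we show that uniform regularity determines the manifold up to diffeomorphism. We first remove the nonsmoothness by the standard mollification argument, compare \cite{GW}.

\begin{lemma}\label{le:smooth}
Let $X$ be $\lambda$-regular, $\lambda'>\lambda$ and $\epsilon>0$. Then there is a smooth $\lambda'$-regular field $\tilde X$ of the same index such that $\|\tilde X-X\|<\epsilon$ on $M$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the open set of matrices $V$ with $\|V^{-1}\|<\lambda'$ whose determinant has the sign of the index of $X$. By upper semicontinuity, $M$ has a locally finite cover by compact sets $Q_\alpha$ with the following property. In an orthonormal frame near $Q_\alpha$, the sets $\partial X(p)$, for $p$ near $Q_\alpha$, lie in one compact convex set $C_\alpha\subset\mathcal R$.

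Let $\{\rho_j\}$ be a locally finite partition of unity with compact supports in charts, and let $X_j$ be a mollification of $X$ in the $j$-th chart. As the mollification parameter tends to zero, $X_j\to X$ uniformly on $\supp\rho_j$. Moreover, the distance from $\nabla X_j$ to $C_\alpha$ tends to zero uniformly on $Q_\alpha\cap\supp\rho_j$. Indeed, up to a uniformly small error, $\nabla X_j(p)$ is an average of the values of $\nabla X$ near $p$. The field $\tilde X:=\sum_j\rho_jX_j$ satisfies
$$
\nabla\tilde X=\sum_j\rho_j\nabla X_j+\sum_j(X_j-X)\,d\rho_j .
$$
Each $\supp\rho_j$ meets finitely many $Q_\alpha$, and conversely. Hence the parameters can be chosen so that $\|\tilde X-X\|<\epsilon$ and, on each $Q_\alpha$, the matrix $\nabla\tilde X$ is close enough to $C_\alpha$ to lie in $\mathcal R$.
\end{proof}

The next proof uses the classical continuous Newton flow, see \cite{Smale}.

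\begin{theorem}\label{th:had}
If $X$ is $\lambda$-regular, then it has exactly one singularity $p_*$, we have $d(p,p_*)\leq\lambda\|X(p)\|$ for all $p\in M$, and $M$ is diffeomorphic to $\R^n$. If $X$ is also smooth, then the sets $\{\|X\|\leq t\}$, $t>0$, are diffeomorphic to closed balls.
\end{theorem}
\begin{proof}
First let $X$ be smooth. Along a trajectory of $-(\nabla X)^{-1}X$ starting at $p$, the covariant derivative of $X$ equals $-X$. Hence $\|X\|=e^{-t}\|X(p)\|$, and the speed is at most $\lambda e^{-t}\|X(p)\|$. By completeness, the trajectory exists for all $t\geq0$ and converges to a singularity within distance $\lambda\|X(p)\|$ of $p$. At each singularity the linearization of $-(\nabla X)^{-1}X$ is $-I$, so the basins of attraction are open. They partition the connected manifold $M$, so there is only one. Thus $\|X\|^2$ is proper, and its only critical point is a nondegenerate minimum. The statements about $M$ and the sublevel sets follow from Morse theory \cite{Milnor}.

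In general, Lemma~\ref{le:smooth} gives smooth $\lambda_k$-regular fields $X_k\to X$ uniformly, with $\lambda_k\to\lambda$. In particular, $M$ is diffeomorphic to $\R^n$. The singularities $q_k$ of $X_k$ satisfy $d(p,q_k)\leq\lambda_k\|X_k(p)\|$ for all $p$, so a subsequence converges to some $p_*$. Then $X(p_*)=0$ and $d(p,p_*)\leq\lambda\|X(p)\|$ for all $p$, which also gives uniqueness.
\end{proof}

\section{The Newton Method}\label{sec:nm}
In this section, we consider the iteration of \cite{OF}, namely
\begin{equation}\label{eq:NM}
p_{k+1}=\exp_{p_k}\big(-V_k^{-1}X(p_k)\big),\qquad V_k\in\partial X(p_k).
\end{equation}
We show that a single smooth field suffices to extend all singularities of a given index at a given point. For $p_*\in M$ and $\sigma\in\{1,-1\}$, consider the following condition:
\begin{itemize}
\item[{\bf G.}] There is a smooth field $Y$, regular of index $\sigma$ on $M$, such that $Y(p_*)=0$ and $\|Y\|$ is proper.
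\end{itemize}

\begin{theorem}\label{th:ext}
Assume {\bf G}. Let $X_0$ be a Lipschitz continuous field near $p_*$ which vanishes at $p_*$ and is regular of index $\sigma$ there. Let $\lambda>\max\{\|V^{-1}\|:V\in\partial X_0(p_*)\}$. Then there is a $\lambda$-regular field $X$ on $M$ that coincides with $X_0$ near $p_*$. If $X_0$ is semismooth at $p_*$, then $X$ can be chosen so that every sequence \eqref{eq:NM}, for every $p_0\in M$, converges superlinearly to $p_*$.
\end{theorem}
\begin{proof}
\emph{Gluing.} Join an element of $\partial X_0(p_*)$ to $\nabla Y(p_*)$ by a polygonal path of non-singular operators. Let $Z_1,\ldots,Z_m=Y$ be smooth fields vanishing at $p_*$ whose covariant derivatives at $p_*$ are the successive vertices, and put $Z_0:=X_0$. Fix a smooth partition of unity $\tau_0,\ldots,\tau_m$ on $\R$ with $\tau_0=1$ near $-\infty$, $\tau_m=1$ on $[0,\infty)$, and $\tau_i\tau_j=0$ for $|i-j|>1$. For small $r,\eta>0$, set
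$$
\chi_j(p):=\tau_j\big(\eta\log(2d(p,p_*)/r)\big),\qquad Z:=\sum_{j=0}^m\chi_jZ_j .
$$
Then $Z=X_0$ near $p_*$ and $Z=Y$ outside $B_{r/2}(p_*)$. By \eqref{eq:leib}, each $V\in\partial Z(p)$ with $p\in B_r(p_*)$ has the form
\begin{equation}\label{eq:V}
V=\sum_j\chi_j(p)W_j+\sum_jZ_j(p)\,d\chi_j(p),\qquad W_j\in\partial Z_j(p).
\end{equation}
The second sum is $O(\eta)$, uniformly in $r$. As $r\to0$, the first sum, transported to $p_*$, approaches the union of $\partial X_0(p_*)$ and the polygonal path. This union is a compact set of non-singular operators. Hence, for small $r$ and $\eta$, the field $Z$ is regular on $M$, and $\|V^{-1}\|$ is bounded on $B_r(p_*)$ independently of $r$ and $\eta$.

\emph{Rescaling.} Since $\|Z\|$ is proper, the number
$$
\mu(t):=\sup\{\|V^{-1}\|:\ V\in\partial Z(p),\ \|Z(p)\|\leq t\}
$$
is finite. Applying \eqref{eq:resc} with some $h\geq\mu$, and then Theorem~\ref{th:had}, we see that $p_*$ is the only singularity of $Z$. Thus there is $t_0>0$ such that $\mu(t_0)<\lambda$ and $\|Z\|\geq t_0$ outside $B_r(p_*)$. Now take $h(t):=\exp\int_0^t\kappa$, where $\kappa\geq0$ is smooth, vanishes near $0$, and is so large that $h\geq\mu/\lambda$ on $[t_0,\infty)$. By \eqref{eq:resc}, the field $X:=h(\|Z\|)Z$ is $\lambda$-regular, and it equals $X_0$ near $p_*$.

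\emph{Convergence.} By \eqref{eq:resc}, the Newton steps of $X$ at $p$ are the vectors
$$
-\alpha(\|Z(p)\|)\,V^{-1}Z(p),\qquad V\in\partial Z(p),\qquad \alpha(t):=\frac1{1+t\kappa(t)}\in(0,1].
$$
Suppose that $X_0$ satisfies \eqref{eq:ss}. Let $p\in B_r(p_*)$ and $v:=\exp_p^{-1}p_*$. By \eqref{eq:ss} and \eqref{eq:V}, if $r$ and $\eta$ were chosen small enough, then $-V^{-1}Z(p)=v+e$ with $\|e\|\leq\|v\|/4$. We may also assume that $\exp_p$ is $2$-Lipschitz on the ball of radius $2r$. Therefore, for every $a\in(0,1]$,
\begin{equation}\label{eq:in}
d\big(\exp_p(-aV^{-1}Z(p)),p_*\big)\leq(1-a)\|v\|+2a\|e\|\leq(1-a/2)\,d(p,p_*).
\end{equation}
If $p\notin B_r(p_*)$, then $Z$ is smooth near $p$, and the derivative of $\|Z\|$ in the direction $-\nabla Z(p)^{-1}Z(p)$ is $-\|Z(p)\|$. Hence
\begin{equation}\label{eq:out}
\big\|Z\big(\exp_p(-a\nabla Z(p)^{-1}Z(p))\big)\big\|\leq(1-a/2)\|Z(p)\|
\end{equation}
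for all small $a>0$, uniformly on compact subsets of $M\setminus B_r(p_*)$. Enlarge $\kappa$ so that \eqref{eq:out} holds with $a=\alpha(\|Z(p)\|)$ for every $p\notin B_r(p_*)$.

The function $\alpha$ is bounded away from zero on bounded intervals. So \eqref{eq:out} shows that every sequence \eqref{eq:NM} enters $B_r(p_*)$, and \eqref{eq:in} shows that it then stays there and converges to $p_*$. Close to $p_*$ we have $\alpha=1$ and $\|e\|=o(\|v\|)$, so the convergence is superlinear.
\end{proof}

\begin{definition}
We say that \emph{singularities of index $\sigma$ extend on $M$} if the conclusions of Theorem~\ref{th:ext} hold for every $p_*\in M$ and all $X_0$ and $\lambda$ as in its statement.
\end{definition}

\section{Existence Analysis}\label{sec:ex}
In this section, we determine when condition {\bf G} holds. In view of Theorem~\ref{th:had}, only manifolds diffeomorphic to $\R^n$ have to be considered.

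\subsection{Existence on Surfaces}
Let $M$ be diffeomorphic to $\R^2$, with Gaussian curvature $K$. Functions are integrated against the area element $dS$, and $f^\pm:=\max\{\pm f,0\}$. We begin with a rearrangement lemma.

\begin{lemma}\label{le:rearr}
Let $p_*\in M$, and let $f$ be a smooth function such that $\int_Cf^+<2\pi+\int_Mf^-$ for every compact set $C$. Then there are global coordinates $x:M\to\R^2$, onto $\R^2$, with $x(p_*)=0$ and $\int_{\{|x|\leq t\}}f<2\pi$ for all $t>0$.
\end{lemma}
\begin{proof}
For a smooth closed disc $D$, the hypothesis gives $\int_Df-\int_{M\setminus D}f^-<2\pi$. By the Vitali covering theorem, there are finitely many disjoint closed discs in $\{f<0\}\setminus D$ whose union with $D$ has $f$-integral less than $2\pi$. Joining them to $D$ by thin disjoint bands, we obtain a smooth disc $D'\supset D$ with $\int_{D'}f<2\pi$. Hence $M$ is exhausted by discs $D_0,D_1,\ldots$, each in the interior of the next, with $\int_{D_k}f<2\pi$. We take for $D_0$ a disc around $p_*$ with $\int_{D_0}|f|<2\pi$, and we choose coordinates centered at $p_*$ in which $D_k=\{|x|\leq k+1\}$.

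It remains to correct the coordinates on each annulus between consecutive discs. Write the annulus as $[0,1]\times S^1$, where $S^1=\R/2\pi\mathbb Z$. Write $f\,dS=g(t,\theta)\,dt\,d\theta$, and let $m$ be its integral. It suffices to find, for each $\epsilon>0$, a diffeomorphism of the annulus, equal to the identity near the boundary, such that the integral over the image of every $[0,s]\times S^1$ is at most $m^+ +\epsilon$.

Let $0<\eta<1/4$. The constants below depend only on $\sup|g|$. Take a smooth function $\beta$ that equals $0$ near $0$, equals $2\pi$ near $1$, and is affine and nonconstant on $[\eta,1-\eta]$. For an integer $N$, the twist $(t,\theta)\mapsto(t,\theta+N\beta(t))$ replaces $g$ by $g_N(t,\theta):=g(t,\theta+N\beta(t))$. By averaging, for large $N$,
\begin{equation}\label{eq:twist}
\int_0^1g_N(t,\theta)\,dt=\frac m{2\pi}+O(\eta),\qquad\forall~\theta\in S^1.
\end{equation}
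Let $\tau_0:[0,1]\to[0,\eta]$ be an increasing diffeomorphism with derivative $1$ near the endpoints. Let $T$ be smooth and nondecreasing, with $T=0$ on $(-\infty,-1]$ and $T=1$ on $[1,\infty)$. Put
$$
\tau(s,\theta):=\tau_0(s)+(1-\eta)\,T\Big(\frac{s-\frac12-\frac14\cos\theta}{\eta}\Big).
$$
Then $(s,\theta)\mapsto(\tau(s,\theta),\theta)$ is a diffeomorphism equal to the identity near the boundary. For fixed $s$, we have $\tau\leq\eta$ or $\tau\geq1-\eta$, except on a set of $\theta$ of measure $O(\sqrt\eta)$. By \eqref{eq:twist},
$$
\int_{S^1}\int_0^{\tau(s,\theta)}g_N\,dt\,d\theta\leq m^++O(\sqrt\eta).
$$
For small $\eta$, the composition of the two diffeomorphisms has the required property.
\end{proof}

We can now settle the two-dimensional case.

\begin{theorem}\label{th:surf}
Let $n=2$ and $\sigma\in\{1,-1\}$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $M$ carries a uniformly regular field of index $\sigma$;
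\item[(ii)] singularities of index $\sigma$ extend on $M$;
\item[(iii)] $M$ is diffeomorphic to $\R^2$ and, for every compact set $C\subset M$,
\begin{equation}\label{eq:crit}
\int_C(\sigma K)^+<2\pi+\int_M(\sigma K)^- .
\end{equation}
\end{itemize}
The last integral is allowed to be infinite.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Under (i) or (iii), $M$ is diffeomorphic to $\R^2$. Given an orientation, let $J$ be the rotation by $\pi/2$, let $(e_1,e_2=Je_1)$ be a global orthonormal frame, and put $a:=\langle\nabla e_1,e_2\rangle$. Then $da=-K\,dS$. Away from its singularities, write a smooth field as $Y=\rho u$, with $\rho=\|Y\|$ and $u=\cos\varphi\,e_1+\sin\varphi\,e_2$. Then $\nabla Y=u\,d\rho+\rho Ju\,(d\varphi+a)$, and so
\begin{equation}\label{eq:det}
\det(\nabla Y)\,dS=\rho\,d\rho\wedge(d\varphi+a).
\end{equation}

Assume (i). By Lemma~\ref{le:smooth}, there is a smooth uniformly regular field $Y$ of index $\sigma$. By Theorem~\ref{th:had}, the discs $D_t:=\{\rho\leq t\}$ exhaust $M$. Each contains the unique singularity, whose Poincar\'e index is $\sigma$. By \eqref{eq:det}, the form $\sigma(d\varphi+a)$ is positive on the oriented boundary of $D_t$. Therefore
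$$
0<\sigma\int_{\partial D_t}(d\varphi+a)=2\pi-\int_{D_t}\sigma K .
$$
Taking $t$ with $C\subset D_t$, we obtain \eqref{eq:crit}.

Assume (iii) and let $p_*\in M$. Apply Lemma~\ref{le:rearr} to $f=\sigma K$, orient $M$ by the resulting coordinates, and let $(t,\theta)$ be the associated polar coordinates. The mean of $a_\theta:=a(\partial_\theta)$ on the circle of radius $t$ is $\bar a(t)=-(2\pi)^{-1}\int_{\{|x|\leq t\}}K$. Thus $1+\sigma\bar a>0$. Since $a_\theta=O(t)$, there is a smooth function $\chi(t)\in[0,1]$ which vanishes near $0$ and equals $1$ outside a disc on which $|a_\theta|<1$. Define $Y$ by
$$
\rho:=t,\qquad \varphi:=\sigma\theta+\chi(t)\int_0^\theta\big(\bar a(t)-a_\theta(t,\theta')\big)\,d\theta' .
$$
The integral is $2\pi$-periodic in $\theta$, so $Y$ is well-defined. Near $p_*$ we have $Y=x_1e_1+\sigma x_2e_2$, which is smooth and regular of index $\sigma$ at $p_*$. For $t>0$,
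$$
\sigma(d\varphi+a)(\partial_\theta)=\chi\,(1+\sigma\bar a)+(1-\chi)(1+\sigma a_\theta)>0 .
$$
By \eqref{eq:det}, condition {\bf G} holds, and Theorem~\ref{th:ext} gives (ii).
\end{proof}

\begin{remark}\label{re:one}
If \eqref{eq:crit} failed for both signs, then $\int_MK^+$ and $\int_MK^-$ would be finite and each would exceed the other by at least $2\pi$. Hence every complete metric on $\R^2$ carries a uniformly regular field of at least one index.
\end{remark}

\subsection{Existence in Dimension at Least Three}
Here the plan is to make the connection form small in a suitable global chart and frame, and then to use the position vector as $Y$. We generate Lie brackets by fast oscillations, as in control theory \cite{KJ}, and we correct one direction at a time, as in convex integration \cite{Gromov}. The background on connections is in \cite[Chapter~II]{KN}.

Let $H\subset SO(n)$ be a connected Lie subgroup with Lie algebra $\mathfrak h$. A \emph{connection} is a smooth $\mathfrak h$-valued $1$-form $A=\sum_iA_i\,dx_i$ on $\R^n$. We denote by $\omega$ the associated connection form on the principal bundle $\R^n\times H$. An \emph{automorphism} is a mapping $\Phi(x,k)=(\phi(x),g(x)k)$, where $\phi$ is a diffeomorphism of $\R^n$ and $g:\R^n\to H$ is smooth. It is a \emph{gauge transformation} if $\phi$ is the identity. The form $\Phi^*\omega$ corresponds to
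$$
\Phi^*A:=g^{-1}(\phi^*A)g+g^{-1}dg .
$$

Put $\nabla_i:=\partial_i+A_i$. For $k\geq2$, the commutators $[\nabla_{i_1},[\ldots,[\nabla_{i_{k-1}},\nabla_{i_k}]\ldots]]$ are $\mathfrak h$-valued functions, namely the covariant derivatives of the curvature $F_{ab}=[\nabla_a,\nabla_b]$. Their values at $x$ span a Lie algebra $\hol_x(A)$, the \emph{infinitesimal holonomy algebra}. The definition applies over a base of any dimension and does not depend on the coordinates. By the chain rule and gauge covariance,
\begin{equation}\label{eq:nat}
\hol_y(f^*A)\subset\hol_{f(y)}(A),\qquad \hol_x(\Phi^*A)=g(x)^{-1}\hol_{\phi(x)}(A)\,g(x),
\end{equation}
for every smooth mapping $f$ and every automorphism $\Phi$.

The next lemma is where the dimension enters.

\begin{lemma}\label{le:hyp}
Let $n\geq3$, $x\in\R^n$ and $1\leq i\leq n$. There is a smooth function $w$ near $x$, with $dw(x)=dx_i$, such that the restriction of $A$ to the level set of $w$ through $x$ has infinitesimal holonomy algebra $\hol_x(A)$ at $x$.
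\end{lemma}
\begin{proof}
We may assume that $x=0$. After a gauge transformation, we may also assume that $A$ is radial, that is, $A_y(y)=0$ for all $y$. For a radial connection, over a base of any dimension, the Taylor coefficients at $0$ generate $\hol_0$ as a Lie algebra. Indeed, covariant and ordinary derivatives along rays agree, so the Taylor coefficients of $F$ lie in $\hol_0$. So do those of $A_y(v)=\int_0^1tF_{ty}(y,v)\,dt$. Conversely, the commutators defining $\hol_0$ are Lie polynomials in the Taylor coefficients of $A$.

Let $A^{(j)}$ be the Taylor term of $A$ whose coefficients are homogeneous of degree $j$. Since $\mathfrak h$ is finite dimensional, there are finitely many pairs $(y_l,v_l)$ such that the elements $A^{(j)}_{y_l}(v_l)$ span the same space as all the Taylor coefficients. Take a polynomial curve $c$ with $c(l)=y_l$ and $c'(l)=v_l$ for each $l$. Fix an integer $D\geq\max\{2,\deg c\}$ and put
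$$
f(s,t):=s^Dc(t/s).
$$
This is a homogeneous polynomial mapping $\R^2\to\R^n$ of degree $D$, so $f^*A$ is radial. The forms $f^*A^{(j)}$ have distinct degrees, so they are the Taylor terms of $f^*A$. Moreover,
$$
(f^*A^{(j)})_{(1,l)}(\partial_t)=A^{(j)}_{y_l}(v_l).
$$
It follows that $\hol_0(f^*A)=\hol_0(A)$.

Since $n\geq3$, there is a linear injection $\iota:\R^2\to\ker dx_i$. Put $f_\epsilon:=f+\epsilon\iota$. Finitely many commutators form a basis of $\hol_0(f^*A)$, and the corresponding commutators of $f_\epsilon^*A$ remain independent for small $\epsilon>0$. By \eqref{eq:nat}, $\hol_0(f_\epsilon^*A)=\hol_0(A)$. As $df_\epsilon(0)=\epsilon\iota$, the germ of $f_\epsilon$ parametrizes an embedded surface whose tangent plane at $0$ lies in $\ker dx_i$. This surface is contained in a hypersurface $\{w=0\}$ with $dw(0)=dx_i$. Another application of \eqref{eq:nat} finishes the proof.
\end{proof}

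We say that an $\mathfrak h$-valued $1$-form $a$ is \emph{attainable in} an open set $U$ if, for every $\epsilon>0$, there is an automorphism $\Phi$, equal to the identity outside a compact subset of $U$, such that $|\Phi^*A-A-a|<\epsilon$ on $\R^n$.

We will use the following observation twice. Let $\zeta_l$ be finitely many smooth, compactly supported, $\mathfrak h$-valued functions, and let $w$ be smooth near their supports. Let $\beta_l$ be smooth $1$-periodic functions of mean $1$, and let $b_l$ be a primitive of $1-\beta_l$, which is again periodic. Then the gauge transformation $g=\exp\big(N^{-1}\sum_lb_l(Nw)\zeta_l\big)$ takes any connection $A'$ to
\begin{equation}\label{eq:avg}
A'+\sum_l\big(1-\beta_l(Nw)\big)\zeta_l\,dw+O\big((1+|A'|)/N\big).
\end{equation}
The error vanishes outside the supports of the $\zeta_l$, and its constant is independent of $A'$ and $N$.

\begin{lemma}\label{le:osc}
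Let $(w,y_1,\ldots,y_{n-1})$ be coordinates on an open set $W\subset\R^n$, and let $\rho\in C_c^\infty(W)$. Let $\zeta$ be a linear combination of iterated commutators, of length at least two, of the operators $\nabla_{\partial/\partial y_a}$. Then $\rho\zeta\,dw$ is attainable in every neighborhood $U$ of $\supp\rho$.
\end{lemma}
\begin{proof}
Along $\R^n\times\{1\}$, each of these commutators equals, up to sign, the value of $\omega$ on the corresponding bracket of horizontal lifts. Also $\omega([\rho\tilde v,Z])=\rho\,\omega([\tilde v,Z])$ when $\tilde v$ is horizontal. So we multiply the outermost field of each bracket by a constant multiple of $\rho$, and we cut off the other fields outside a neighborhood of $\supp\rho$. This gives
$$
\rho\zeta=\sum_{l=1}^m\zeta_l,\qquad\zeta_l=\omega(Z_l)\big|_{\R^n\times\{1\}},
$$
where $Z_l$ is an iterated bracket of $k_l$ horizontal lifts of fields that annihilate $w$ and have compact support in $U\cap W$. The flows of these lifts are automorphisms that preserve $w$.

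Fix $l$ and write $k=k_l$. Let $C_t$ be the iterated group commutator of the time-$t$ flows that corresponds to $Z_l$. It is a composition of a fixed number of time-$t$ flows of horizontal fields. By the commutator formula \cite{MM}, $C_0$ is the identity and, in coordinates,
$$
\partial_tC_t=kt^{k-1}Z_l+O(t^k).
$$
Put $\tau:=N^{-1/k}$. We define a loop $\Psi_s$ of automorphisms, based at the identity, for $s\in[(l-1)/m,l/m]$. On the first half of this interval, set $\Psi_s:=C_{\tau\gamma(s)}$, where $\gamma$ goes from $0$ to $1$. On the second half, reduce the times of the factors of $C_\tau$ from $\tau$ to $0$ one after another, starting with the outermost factor. The time profiles are smooth, independent of $N$, and constant near the ends of their intervals. Along $\R^n\times\{1\}$, on the first half we have
$$
N\omega(\partial_s\Psi_s)=(\gamma^k)'(s)\,\zeta_l+O(\tau).
$$
On the second half $\partial_s\Psi_s$ is horizontal, so $\omega(\partial_s\Psi_s)=0$.

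Doing this for every $l$, we obtain a smooth $1$-periodic family $\Psi_s$ with
$$
N\omega(\partial_s\Psi_s)=\sum_l\beta_l(s)\zeta_l+o(1),\qquad \Psi_s^*A=A+o(1),
$$
uniformly as $N\to\infty$. Here each $\beta_l$ is independent of $N$ and has mean $1$. The second estimate holds because all the flow times tend to zero.

Now put $\Phi(z):=\Psi_{Nw(z)}(z)$ over $W$, and extend $\Phi$ by the identity. Since each $\Psi_s$ preserves $w$, this is an automorphism, with inverse $z\mapsto\Psi_{Nw(z)}^{-1}(z)$. By the chain rule,
$$
\Phi^*A=\big(\Psi_s^*A+N\omega(\partial_s\Psi_s)\,dw\big)\big|_{s=Nw}=A+\sum_l\beta_l(Nw)\zeta_l\,dw+o(1).
$$
The gauge transformation in \eqref{eq:avg} takes this connection to $A+\rho\zeta\,dw+o(1)$.
\end{proof}

The two lemmas use different functions $w$ near different points. We combine them by interleaving thin slabs.

\begin{proposition}\label{pr:key}
Let $n\geq3$ and $1\leq i\leq n$. Let $\xi$ be a smooth compactly supported function with $\xi(x)\in\hol_x(A)$ for all $x$. Then $\xi\,dx_i$ is attainable in every neighborhood $U$ of $\supp\xi$.
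\end{proposition}
\begin{proof}
Let $\epsilon>0$. For each $x\in\supp\xi$, Lemma~\ref{le:hyp} gives $W\subset U$, $w$ and $\zeta$ as in Lemma~\ref{le:osc}, with $x\in W$, $dw(x)=dx_i$ and $\zeta(x)=\xi(x)$. Shrinking $W$, we have $|\zeta\,dw-\xi\,dx_i|<\epsilon$ on $W$.

Using a fine cubical grid, choose finitely many smooth functions $\rho_j$ with values in $[0,1]$ and with sum $1$ on $\supp\xi$. We take each $\rho_j$ compactly supported in one such set $W_j$, with data $w_j$ and $\zeta_j$. We also divide the indices into $2^n$ classes $c(j)$ so that the supports within a class are disjoint. Fix smooth $1$-periodic functions $\beta_1,\ldots,\beta_{2^n}$ with disjoint supports, mean $1$, and values in $[0,2^{n+1}]$.

For each $N$, the functions $\beta_{c(j)}(Nx_i)\rho_j$ have pairwise disjoint compact supports. By Lemma~\ref{le:osc}, the forms $\beta_{c(j)}(Nx_i)\rho_j\zeta_j\,dw_j$ are attainable in pairwise disjoint open subsets of $U$. Hence their sum is attainable in $U$. So there is an automorphism $\Phi$, compactly supported in $U$, with
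$$
\Big|\Phi^*A-A-\sum_j\beta_{c(j)}(Nx_i)\,\rho_j\xi\,dx_i\Big|\leq(2^{n+1}+1)\epsilon .
$$
In particular, $\Phi^*A$ is bounded on $\supp\xi$ independently of $N$. Apply \eqref{eq:avg} with $w=x_i$ and the functions $\rho_j\xi$. For large $N$, the resulting connection is within $(2^{n+1}+2)\epsilon$ of $A+\xi\,dx_i$.
\end{proof}

We return to the manifold $M$. Let $\hol_p$ be the infinitesimal holonomy algebra of the Levi-Civita connection, acting on $T_pM$. Consider the following conditions:
\begin{itemize}
\item[{\bf H1.}] The dimension of $\hol_p$ does not depend on $p$.
\item[{\bf H2.}] For all $p$ outside a compact set, $\hol_p\,v=v^\perp$ for every nonzero $v\in T_pM$.
\end{itemize}
By \cite[Section~II.10]{KN}, real analytic metrics satisfy {\bf H1}, and under {\bf H1} each $\hol_p$ is the Lie algebra of the holonomy group at $p$. Condition {\bf H2} holds if no sectional curvature vanishes outside a compact set, because $z\mapsto R(z,v)v$ is then an isomorphism of $v^\perp$.

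\begin{theorem}\label{th:high}
Let $n\geq3$ and assume {\bf H1} or {\bf H2}. The following statements are equivalent:
\begin{itemize}
\item[(i)] $M$ carries a uniformly regular field;
\item[(ii)] singularities of both indices extend on $M$;
\item[(iii)] $M$ is diffeomorphic to $\R^n$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorems~\ref{th:had} and~\ref{th:ext}, it suffices to deduce {\bf G} from (iii), for any $p_*$ and $\sigma$. Under {\bf H1}, let $H$ be the holonomy group, which is connected. Take as frame a global section of the holonomy bundle, which exists because $M$ is contractible. Under {\bf H2}, let $H=SO(n)$ and take any global orthonormal frame. Identify $M$ with $\R^n$ so that $p_*=0$ and the orientation of the coordinates relative to the frame is $\sigma$. The Levi-Civita connection becomes a connection $A$.

For a connection $A'$, let $E_{A'}(x)$ be the linear mapping $v\mapsto A'_x(v)x$. We will construct an automorphism $\Phi$, with $\phi$ orientation-preserving and $\phi(0)=0$, such that
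\begin{equation}\label{eq:goal}
\|E_{\Phi^*A}(x)\|<1,\qquad\forall~x\in\R^n .
\end{equation}
This proves {\bf G}. Indeed, define $Y$ in the frame by $Y(\phi(x)):=g(x)x$. Then $\|Y(\phi(x))\|=|x|$ and
$$
\nabla Y(\phi(x))\circ d\phi(x)=g(x)\big(I+E_{\Phi^*A}(x)\big),
$$
and the right-hand side has positive determinant.

\emph{Step 1.} We arrange that there is a compact set $C\ni0$ with the following two properties. First, $\|E_A\|<1/2$ on $C$. Second, at every $x\notin C$,
\begin{equation}\label{eq:good}
\hol_x(A)=\mathfrak h\quad\mbox{(case {\bf H1})},\qquad\qquad \hol_x(A)v=v^\perp,\quad\forall~v\neq0\quad\mbox{(case {\bf H2})}.
\end{equation}
Under {\bf H1}, take $C=\{0\}$.

Under {\bf H2}, let $C_0=D\times[-R,R]$ contain the exceptional compact set, where $D\subset\R^{n-1}$ is a closed ball centered at $0$. By a gauge transformation, we may assume that $A_n=0$. Given $L>0$, there is a smooth embedding $\iota$ of $D$ into the unit ball of $\R^n$ with $|d\iota(v)|\geq L|v|$. To obtain it, multiply the lengths in $D$ by $2L$, take a $C^1$ isometric embedding into the open unit ball by the Nash--Kuiper theorem \cite{Kuiper}, and smooth it. For a suitable unit normal $\nu$ and small $\delta>0$, the mapping
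$$
\psi(y,t):=\iota(y)-\iota(0)+\delta t\,\nu(y)
$$
is an orientation-preserving embedding of $C_0$, with $|\psi|\leq3$ and $|d\psi(v,s)|\geq L|v|/2$. As $C_0$ is convex, $\psi$ extends to a diffeomorphism of $\R^n$ by the disc theorem \cite{Palais}. Since $A_n=0$, the form $(\psi^{-1})^*A$ has norm at most $2L^{-1}\max_{C_0}|A|$ on $C:=\psi(C_0)$. We take $L$ large and replace $A$ by $(\psi^{-1})^*A$.

\emph{Step 2.} Let $U\subset\R^n\setminus C$ be open and bounded, let $\chi\in C_c^\infty(U)$, and let $A'$ be a connection satisfying \eqref{eq:good} on $U$. We claim that there is an automorphism $\Phi$, compactly supported in $U$, such that
\begin{equation}\label{eq:claim}
\|E_{\Phi^*A'}-(1-\chi)E_{A'}\|\leq1/8 .
\end{equation}
By \eqref{eq:nat}, such automorphisms preserve \eqref{eq:good} on $U$.

Put $A^0:=A'$ and suppose that $A^{i-1}$ has been constructed. Choose a smooth function $\xi_i$, supported in $\supp\chi$, such that
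$$
\xi_i(x)\in\hol_x(A^{i-1}),\qquad\xi_i(x)x=-\chi(x)A'_i(x)x .
$$
In case {\bf H1}, take $\xi_i=-\chi A'_i$. In case {\bf H2}, note that $A_i'(x)x\in x^\perp$. Near each point of $U$, there are $n-1$ commutators of $A^{i-1}$ whose values on $x$ form a basis of $x^\perp$. This gives local smooth solutions, which we combine by a partition of unity.

By Proposition~\ref{pr:key}, an automorphism compactly supported in $U$ takes $A^{i-1}$ to a connection $A^i$ arbitrarily close to $A^{i-1}+\xi_i\,dx_i$. Thus $A^n$ can be made arbitrarily close to $A'':=A'+\sum_i\xi_i\,dx_i$. Since $E_{A''}=(1-\chi)E_{A'}$ and $U$ is bounded, \eqref{eq:claim} follows.

\emph{Step 3.} For $k=0,1,\ldots$, let $U_k:=\{k-1<|x|<k+1\}\setminus C$. Choose $\chi_k\in C_c^\infty(U_k)$, with values in $[0,1]$, equal to $1$ on the compact set
$$
\big\{x:\ \big||x|-k\big|\leq1/2,\ \|E_A(x)\|\geq1/2\big\}\subset U_k .
$$
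The sets $U_k$ with $k$ even are disjoint and form a locally finite family. So we can apply Step~2 in all of them at once and obtain an automorphism. We then apply Step~2 to the resulting connection in all $U_k$ with $k$ odd. The composite automorphism $\Phi$ fixes the origin, preserves orientation, and satisfies
$$
\|E_{\Phi^*A}\|\leq\Big(1-\sum_{k\ \mathrm{odd}}\chi_k\Big)\Big(1-\sum_{k\ \mathrm{even}}\chi_k\Big)\|E_A\|+\frac14\leq\frac34 .
$$
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
By Theorem~\ref{th:had}, Remark~\ref{re:one} and Theorem~\ref{th:high}, a complete real analytic Riemannian manifold of any dimension $n\geq2$ carries a uniformly regular field if and only if it is diffeomorphic to $\R^n$.
\end{remark}

\section{Some Examples}\label{sec:exam}
In this section, we apply the two main theorems to familiar manifolds. We then show that Theorem~\ref{th:high} fails for general smooth metrics.

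\begin{example}
On a simply connected surface with $K\leq0$, singularities of index $1$ always extend. Those of index $-1$ extend if and only if $\int_C|K|<2\pi$ for every compact set $C$. This holds on the surface $z=xy$ in $\R^3$, where $K<0$ everywhere and the total curvature is exactly $-2\pi$. It fails on the surface $z=x^3-3xy^2$, whose total curvature is $-4\pi$, and on the hyperbolic plane $\mathbb H^2$. In particular, the function $x^2-y^2$ has no analogue on $\mathbb H^2$: no $C^2$ function has, at every point, one Hessian eigenvalue at least $1$ and the other at most $-1$.
\end{example}

\begin{example}
Theorem~\ref{th:high} applies to $\mathbb H^n$ for $n\geq3$, to $\mathbb H^2\times\mathbb H^2$, and to the positive definite matrices of order at least two with the affine invariant metric. It also applies to every complete simply connected manifold of dimension $n\geq3$ with negative sectional curvature. On all these manifolds, every regular singularity extends. On a Hadamard manifold, the fields $p\mapsto\pm\exp_p^{-1}p_*$ already satisfy {\bf G}. When $n$ is even, however, both have index $1$, and the index $-1$ is supplied by the construction above.
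\end{example}

\begin{proposition}\label{pr:cyl}
Let $n\geq3$. Let $M$ be $\R^n$ with a smooth metric which, in polar coordinates, equals $dr^2+g_0$ for $r\geq1$, where $g_0$ is a metric on $\mathbb S^{n-1}$. Then $M$ carries no uniformly regular field.
\end{proposition}
\begin{proof}
Suppose that $X$ is such a field. By Lemma~\ref{le:smooth}, we may assume that it is smooth. Take $t$ so large that $\|X\|<t$ on $\{r\leq1\}$. By Theorem~\ref{th:had}, $\Sigma:=\{\|X\|=t\}$ is a sphere. Put $u:=X/t$ on $\Sigma$. Then $\nabla u:T_p\Sigma\to u(p)^\perp$ is an isomorphism for every $p\in\Sigma$. The unit field $e:=\partial_r$ is parallel near $\Sigma$.

In a global orthonormal frame, $u$ and $e$ are mappings $\Sigma\to\mathbb S^{n-1}$, and both have odd degree. For $u$, this holds because $X$ has exactly one singularity, which is nondegenerate. For $e$, it holds because $e$ does not vanish between $\Sigma$ and $\{r=1\}$, where it is the outward normal of a ball. At a point where $u=\pm e$, we have $du\mp de=\nabla u$, since $\nabla e=0$. Hence these coincidences are transversal, and so finite in number. By intersection theory modulo $2$, the number of points with $u=-e$ is congruent to $\deg u+\deg(-e)$. It is therefore even.

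Now consider $f:=\langle u,e\rangle$ on $\Sigma$. Since $df=\langle\nabla u,e\rangle$, its critical points are exactly the points where $u=\pm e$. Thus $\min f=-1$ and $\max f=1$, and $f$ is a proper submersion from the complement of its critical set onto $(-1,1)$. This complement is connected, because $\dim\Sigma\geq2$. By Ehresmann's theorem, the fibers are connected. But a fiber over a value close to $-1$ has a separate component near each minimum point. So there is exactly one point with $u=-e$, which is a contradiction.
\end{proof}

\begin{example}
Proposition~\ref{pr:cyl} applies to a round half-cylinder closed by a smooth convex cap, which has nonnegative sectional curvature. For $n=2$, the same manifold has compactly supported curvature $K\geq0$ with $\int_MK=2\pi$. By Theorem~\ref{th:surf}, it carries uniformly regular fields, but only of index $-1$.
\end{example}

\section{Conclusions}\label{sec:con}
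We have determined when the local regularity bound behind the nonsmooth Newton method can be made global, for all smooth surfaces and all real analytic manifolds. Curvature restricts the index of the singularity in dimension two, whereas for analytic metrics in higher dimension only the diffeomorphism type matters. For smooth metrics in dimension at least three, we have given sufficient conditions and an obstruction, but not a classification. Our extensions need not be globally Lipschitz continuous, and we give no bound on the number of Newton steps before the superlinear phase. They also need not be gradient fields. In particular, we do not know whether a function on $\mathbb H^3$ with a saddle point can have a uniformly regular gradient.

\end{document}
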